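\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\Ihat}{\widehat{I}^{N}}
\newcommand{\Jhat}{\widehat{J}^{N}}
\newcommand{\Zhat}{\widehat{Z}_{\pi}^{N}}
\newcommand{\ind}{\mathbf{1}}

\title{\bfseries Sample Size Bounds for Generalized Self-Normalized
Importance Sampling without Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding how many samples importance sampling needs is difficult when the
weights have infinite variance. Branchini and Elvira proved error bounds of
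Chatterjee--Diaconis type for self-normalized importance sampling with coupled
proposals. Their main bound is obtained by truncating the summands and
estimating three resulting error terms. We give a simpler proof, in which this
argument is replaced by one chain of inequalities: multiply the sum by its
clipped value and leave one sample out, as in Stein's method. The summands are
not modified and no variance is computed. We recover the theorem under the same
assumptions and with the same constants, and we show that one of its error
terms can be replaced by its square. The same clipping function gives the
accompanying lower bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

Importance sampling (IS) computes an expectation under a target distribution by
reweighting draws from a proposal. If the normalizing constant of the target is
unavailable, one divides by an estimate of it, which gives self-normalized IS
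(SNIS). In hard problems the weights may have infinite variance, and Chebyshev's
inequality then says nothing about the number of draws required.

\citet{CD} showed that a Kullback--Leibler divergence can take the place of the
variance. \citet{BE} proved a result of this kind for generalized SNIS, where the
numerator and denominator use different, dependent samples. It applies to each
integrable test function and reflects the cancellation between the two
estimates. Their main theorem (Theorem~2.8 there) bounds the probability of a
large error from above, and a companion result (Theorem~2.9) bounds it from
below.

In this work we prove the upper bound by a shorter route, which also sharpens
it. We include the lower bound and the resulting sample sizes, so that the whole
of this finite-sample theory is derived here from first principles.

\textbf{Connections with existing work.}
The proof of \citet{BE} adapts the truncation argument of \citet{CD}, and treats
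small denominators as in \citet{DJKW}. We know of no other proof of their
theorem. Among related results, \citet[Theorem~B.1]{FW} improve the
Chatterjee--Diaconis tail term while following the original proof. \citet{BS}
give guarantees for normalizing constants, IS and SNIS through a quantity they
call integrated coverage, using a variance bound for truncated weights.
\citet[Theorem~1]{BFMS} characterize the consistency of rare-event IS through a
limit theorem for triangular arrays; this criterion is asymptotic.

Our tools come from the method of \citet{Stein}. The leave-one-out identity, the
clipped test function and sums of the form $\sum_n\E[|X_n|\min(|X_n|,c)]$ all
appear in the concentration inequality approach to the Berry--Esseen theorem;
see \citet{CS} and \citet[Proposition~2.8]{Chen}. There the identity is
estimated from below, to show that a sum rarely falls in a short interval. We
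estimate it from above. Stein's method has also been used for laws of large
numbers \citep{Reinert}, tail bounds \citep{Chatterjee} and moment bounds
\citep{BRW}. The inequality we reach belongs to a classical family
\citep{vBE,Klass,Pinelis}, and we claim no priority for it as a statement about
independent sums. What we contribute is the observation that this device proves
the IS bound directly, constants included.

\textbf{Contributions.}
\begin{itemize}
\item We prove the upper bound of \citet{BE} at full strength, without
truncation, recentering, a variance computation or the Cauchy--Schwarz
inequality.
\item The proof gives a stronger bound, which holds for every sample size, has
no tuning parameter and does not need a finite Kullback--Leibler divergence.
\item We derive the lower bound with the same clipping function. Here the gain
is smaller: we keep the original idea and merge its two probability estimates
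into one.
\end{itemize}

\textbf{Paper structure.}
Section~\ref{sec:background} recalls the estimator and the existing argument.
Section~\ref{sec:main} explains our approach and states the bounds, and
Section~\ref{sec:discussion} concludes. The complete proof of the main theorem
is in Appendix~\ref{app:upper}. Appendices~\ref{app:lower}
and~\ref{app:further} treat the lower bound and two complements.

\textbf{Notation and standing assumptions.}
The target is a probability density $\pi=\widetilde\pi/Z_\pi$ on a Borel set
$\mathcal X\subseteq\mathbb R^{d}$, with $0<Z_\pi<\infty$. We fix
$\varphi\in L^1(\pi)$ and put $I=\int\varphi\pi$. The joint proposal $\Q_{1:2}$
is any probability measure on $\mathcal X\times\mathcal X$ whose marginals have
densities $q_1,q_2$ with $|\varphi|\pi\ll q_1$ and $\pi\ll q_2$. The symbols
$\PP$ and $\E$ refer to i.i.d.\ pairs $(\x_1^{(n)},\x_2^{(n)})\sim\Q_{1:2}$,
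$n=1,\dots,N$. For a function $f$ of one pair, $f_n$ is its value at the $n$th
pair and $\overline f_N=N^{-1}\sum_n f_n$. We write $u_+=\max(u,0)$.

\subsection{Generalized SNIS and the truncation argument}\label{sec:background}

The generalized SNIS estimator of \citet{BE} is $\Ihat=\Jhat/\Zhat$, where
\[
\Jhat=\frac1N\sum_{n=1}^N
\frac{\varphi(\x_1^{(n)})\widetilde\pi(\x_1^{(n)})}{q_1(\x_1^{(n)})},
\qquad
\Zhat=\frac1N\sum_{n=1}^N\frac{\widetilde\pi(\x_2^{(n)})}{q_2(\x_2^{(n)})}.
\]
It may be given any value when $\Zhat=0$. Define the denominator weight and the
residual by
\[
V=\frac{\pi(\x_2)}{q_2(\x_2)},
\qquad
r=\frac{\varphi(\x_1)\pi(\x_1)}{q_1(\x_1)}-IV .
\]
By the support assumptions, $\E V=1$, and $r$ is integrable with $\E r=0$. From
the definitions, $\overline V_N=\Zhat/Z_\pi$ and
\begin{equation}\label{eq:error}
\Ihat-I=\overline r_N/\overline V_N
\qquad\text{whenever }\overline V_N>0 .
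\end{equation}
As in \citet{BE}, we assume throughout that $m:=\E|r|>0$, and we tilt the
proposal by the size of the residual:
\[
W=\frac{|r|}{m},\qquad d\Q_r=W\,d\Q_{1:2},\qquad
L_r=\operatorname{KL}(\Q_r\|\Q_{1:2})=\E_{\Q_r}[\log W].
\]

\textbf{The existing proof.}
The argument in \citet[Appendix~S2.1]{BE} fixes a cutoff $K$ and passes to the
variables $r_n\ind_{\{|r_n|\le K\}}$. These have a variance but are no longer
centered. The average $\overline r_N$ is therefore written as a centered bounded
part, a tail part and a bias. Cauchy--Schwarz and a variance calculation control
the first part, and the other two are bounded by a tail expectation. Markov's
inequality then turns the resulting bound on $\E|\overline r_N|$ into a
probability bound. Each step is elementary, but the decomposition is there only
to make a variance available, and we will see that none is needed.

\section{Error bounds by leaving one sample out}\label{sec:main}

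\textbf{A motivating identity.}
Let $S=X_1+\dots+X_N$ be a sum of independent, integrable, centered variables,
and let
\[
\psi(s)=\max\{-1,\min(s,1)\}
\]
be the function that clips its argument to $[-1,1]$. Chebyshev's inequality
bounds $\PP(|S|\ge1)$ by $\E[S\cdot S]$. We use $\E[S\,\psi(S)]$, which bounds
the same probability and is always finite. Since $X_n$ is centered and
independent of $S-X_n$, we have Stein's identity
\begin{equation}\label{eq:stein}
\E[S\,\psi(S)]=\sum_{n=1}^N\E\bigl[X_n\{\psi(S)-\psi(S-X_n)\}\bigr].
\end{equation}
In absolute value, the difference in braces is at most $|X_n|$ and at most $2$.
This gives the following inequality.

\begin{proposition}[Clipped Chebyshev inequality]\label{prop:clip}
For independent, integrable, centered variables $X_1,\dots,X_N$ with sum $S$,
\[
\PP(|S|\ge1)\le\E[S\,\psi(S)]\le\sum_{n=1}^N\E\bigl[|X_n|\min(|X_n|,2)\bigr].
\]
\end{proposition}

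When $X_n$ is a multiple of $r_n$, each feature of the theorem of \citet{BE} can
be read off the right-hand side. The factor $|X_n|$ is the change of measure to
$\Q_r$. The two entries of the minimum give the two residual terms, and the
constant $2$ is the length of the range of $\psi$.

\subsection{Upper bound and sufficient sample size}

\begin{theorem}[Upper bound on the error probability]\label{thm:upper}
Let $\epsilon>0$ and $b=2m/\epsilon$. For every $N\ge1$,
\begin{equation}\label{eq:upper}
\PP(|\Ihat-I|>\epsilon)\le\PP(\Zhat<Z_\pi/2)
+b\,\E_{\Q_r}\bigl[\min(bW/N,\,2)\bigr].
\end{equation}
Suppose also that $L_r<\infty$, $t\ge0$ and $N\ge e^{L_r+t}$, and write
$\tau(t)=\Q_r(\log W>L_r+t/2)$. Then the last term of \eqref{eq:upper} is at
most $(be^{-t/4})^2+2b\tau(t)$. In particular,
\begin{equation}\label{eq:upperBE}
\begin{aligned}
\PP(|\Ihat-I|>\epsilon)\le{}&\PP(\Zhat<Z_\pi/2)\\
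&+\frac{2\E|r|}{\epsilon}
\left[e^{-t/4}+2\Q_r\left(\log\frac{|r|}{\E|r|}>L_r+\frac t2\right)\right].
\end{aligned}
\end{equation}
\end{theorem}

See Appendix~\ref{app:upper} for the proof. Inequality \eqref{eq:upperBE} is
exactly Theorem~2.8 of \citet{BE}. Since $\epsilon$ is arbitrary, it includes
their relative error statement for $I\ne0$. The term $be^{-t/4}$ matters only
when it is below one, so its square is an improvement. The difference arises
because we bound the probability directly, without passing through
$\E|\overline r_N|$.

To obtain a sample size, choose $c>0$ with $\E\min(V,c)\ge3/4$, which is
possible because $\E V=1$. A standard exponential bound
(Appendix~\ref{app:further}) gives
\begin{equation}\label{eq:denominator}
\PP(\Zhat<Z_\pi/2)\le e^{-N/(32c)}.
\end{equation}
Given $\delta\in(0,1)$, take $t\ge0$ with $b^2e^{-t/2}+2b\tau(t)\le\delta/2$.
Such a $t$ exists because $\tau(t)\to0$. Then
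\[
N\ge\max\bigl\{e^{L_r+t},\,32c\log(2/\delta)\bigr\}
\quad\Longrightarrow\quad
\PP(|\Ihat-I|>\epsilon)\le\delta .
\]
This is the sufficient sample size of \citet{BE}, with a weaker requirement on
$t$ and with $e^{-1/(32c)}$ as an explicit choice of their constant $\kappa$.

\subsection{Lower bound and necessary sample size}

\begin{theorem}[Lower bound on the error probability]\label{thm:lower}
Assume $V>0$ almost surely. Let $\epsilon>0$ and
$U=(2/m)(r+\epsilon V+m/2)_+$. For every $N\ge1$,
\begin{equation}\label{eq:lower}
\PP(\Ihat<I-\epsilon)\ge1-\E\min(U,N).
\end{equation}
In particular, if $L_r<\infty$, $t\ge0$ and $N\le e^{L_r-t}$, then
\begin{equation}\label{eq:lowerBE}
\PP(|\Ihat-I|>\epsilon)\ge
1-e^{-t/2}-\E\bigl[U\ind_{\{W\le e^{L_r-t/2}\}}\bigr].
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses the subadditivity of $\psi$ on
$[0,\infty)$. After substituting $U$ and $W$, \eqref{eq:lowerBE} is exactly
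Theorem~2.9 of \citet{BE}. Their necessary sample size follows at once: if the
right-hand side of \eqref{eq:lowerBE} exceeds $\delta$, then an error
probability of at most $\delta$ forces $N>e^{L_r-t}$.

\subsection{Special cases of the bound}

\textbf{Ordinary SNIS.}
Taking $\x_1=\x_2\sim q$ gives $r=(\varphi-I)\pi/q$ and $m=\E_\pi|\varphi-I|$.
The expectation in \eqref{eq:upper} is then taken under the density
$|\varphi-I|\pi/m$. As \citet{BE} point out, this is the optimal SNIS proposal
of \citet{Hesterberg}.

\textbf{Residuals with a finite moment.}
For $1\le p\le2$ and $u>0$ we have $\min(u,2)\le u^{p-1}2^{2-p}$. Hence
\eqref{eq:upper} implies
\[
\PP(|\Ihat-I|>\epsilon)\le\PP(\Zhat<Z_\pi/2)
+\frac{4\,\E|r|^p}{N^{p-1}\epsilon^p}.
\]
At $p=2$ this is the usual bound of order $1/N$ in terms of the asymptotic
variance $\E r^2$. The right-hand side of \eqref{eq:upperBE}, by comparison, is
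never smaller than $b(e^{L_r}/N)^{1/4}$. Thus \eqref{eq:upper} contains both the
variance criterion and the Kullback--Leibler criterion.

\textbf{The mean absolute residual.}
On the way to their theorem, \citet{BE} show that for every $a>0$,
\begin{equation}\label{eq:mean}
\E|\overline r_N|\le m\bigl\{\sqrt{a/N}+2\Q_r(W>a)\bigr\}.
\end{equation}
Our proof does not use this estimate, but Proposition~\ref{prop:clip} implies it
too, with the same constants (Appendix~\ref{app:further}).

\section{Discussion \& conclusions}\label{sec:discussion}

The upper bound for generalized SNIS follows from one identity and two
properties of the clipping function: it is $1$-Lipschitz and it is bounded by
one. Because the test function is clipped and the summands are left alone, the
summands stay centered and no bias has to be corrected. The divergence $L_r$
plays no part in the probabilistic argument. It enters only when the integral in
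\eqref{eq:upper} is estimated.

That integral depends on the coupling and is finite whenever
$\varphi\in L^1(\pi)$. It may therefore be a useful criterion for comparing
couplings whose asymptotic variances are all infinite. We have not studied how
to optimize it.

\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{appendix.\arabic{section}}

\section{Proof of the upper bound}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
All expectations below are finite because $\psi$ is bounded. We have
\[
\PP(|S|\ge1)\le\E[S\,\psi(S)]
=\sum_{n}\E\bigl[X_n\{\psi(S)-\psi(S-X_n)\}\bigr]
\le\sum_{n}\E\bigl[|X_n|\min(|X_n|,2)\bigr].
\]
The first step uses $s\psi(s)=\min(s^2,|s|)\ge\ind_{\{|s|\ge1\}}$. The second
uses $\E[X_n\psi(S-X_n)]=0$, which holds by independence and $\E X_n=0$. The
third uses $|\psi(u)-\psi(v)|\le\min(|u-v|,2)$.
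\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $X_n=2r_n/(N\epsilon)$, so that $S=2\overline r_N/\epsilon$ and
$|X_n|=bW_n/N$. By \eqref{eq:error}, if $|\Ihat-I|>\epsilon$ and
$\Zhat\ge Z_\pi/2$, then $|S|>1$. By Proposition~\ref{prop:clip},
\[
\PP(|S|>1)\le b\,\E\bigl[W\min(bW/N,2)\bigr]
=b\,\E_{\Q_r}\bigl[\min(bW/N,2)\bigr],
\]
which proves \eqref{eq:upper}.

If $N\ge e^{L_r+t}$, the minimum is at most $be^{-t/2}$ on
$\{\log W\le L_r+t/2\}$ and at most $2$ elsewhere. The last display is therefore
at most $(be^{-t/4})^2+2b\tau(t)$. This gives \eqref{eq:upperBE} when
$be^{-t/4}\le1$. Otherwise the right-hand side of \eqref{eq:upperBE} exceeds one
and there is nothing to prove.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

The reduction to the sign of $\overline r_N+\epsilon\overline V_N$ and the shift
by $m/2$ in the definition of $U$ are taken from \citet{BE}.

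\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\Ihat\ge I-\epsilon$, then $\overline r_N+\epsilon\overline V_N\ge0$ by
\eqref{eq:error}, and so
$\overline U_N\ge1+(2/m)(\overline r_N+\epsilon\overline V_N)\ge1$. On
$[0,\infty)$ the function $\psi(u)=\min(u,1)$ is subadditive. Hence
\[
\PP(\Ihat\ge I-\epsilon)\le\E\,\psi(\overline U_N)
\le\sum_n\E\,\psi(U_n/N)=\E\min(U,N),
\]
which is \eqref{eq:lower}. For $a=e^{L_r-t/2}$ we have the pointwise bound
\[
\min(U,N)\le U\ind_{\{W\le a\}}+NW/a .
\]
Taking expectations and using $\E W=1$ and $N/a\le e^{-t/2}$ gives
\eqref{eq:lowerBE}.
\end{proof}

\section{Two complementary estimates}\label{app:further}

Neither estimate is used in the proofs of the two theorems.

\textbf{The denominator bound \eqref{eq:denominator}.}
Like \citet{BE}, we use Chernoff's method. For $0\le u\le1$ we have
$e^{-u/2}\le1-u/2+u^2/8\le1-3u/8$. By monotonicity,
$e^{-u/2}\le1-\frac38\psi(u)$ for all $u\ge0$. Since $\E\psi(V/c)\ge3/(4c)$, it
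follows that $\E e^{-V/(2c)}\le1-9/(32c)\le e^{-9/(32c)}$. Markov's inequality
and independence give
\[
\PP(\overline V_N<1/2)\le e^{N/(4c)}\bigl(\E e^{-V/(2c)}\bigr)^N
\le e^{-N/(32c)} .
\]

\textbf{The mean bound \eqref{eq:mean}.}
For every real $s$ we have $|s|\le1/4+s\psi(s)$. Applying
Proposition~\ref{prop:clip} to $X_n=r_n/(N\eta)$, with $\eta>0$, yields
\[
\E|\overline r_N|
\le\frac\eta4+m\,\E_{\Q_r}\left[\min\left(\frac{mW}{N\eta},2\right)\right]
\le\frac\eta4+\frac{m^2a}{N\eta}+2m\,\Q_r(W>a).
\]
The choice $\eta=2m\sqrt{a/N}$ gives \eqref{eq:mean}.

\end{document}
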